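# Optimal selling time with limited communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller has one object and faces a buyer whose private value follows a stochastically monotone Markov process for $T$ periods. Yoon (2021) gives conditions under which a threshold rule based on period-by-period reports is optimal, and asks when an initial menu of options would suffice. We bound the loss from limited reporting, for deterministic mechanisms and smooth full-support transitions. Under the hypotheses of his implementation theorem, one of two single-price contracts earns more than a fifth of the optimal revenue. Under his discounted impulse bound alone, initial menus lose a worst-case factor of $\Theta(\log T)$, and any fixed number of later reports improves this worst case by at most a power of $\log\log T$. Without that bound, for every $T\ge3$, there are processes satisfying dynamic single crossing for which the seller can extract almost the entire surplus, but earns almost nothing if one interim report must be omitted along every history.

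Keywords: optimal stopping, dynamic mechanism design, option contracts, communication, approximation

JEL Classification: C73; D42; D82

## 1 Introduction

We ask how much a seller loses when she cannot keep hearing from a buyer whose value for her object changes over time. A direct mechanism collects a report in every period. An option contract needs much less: the buyer selects his terms at the outset and is silent until he buys.

Yoon (2021) analyzes this selling problem with unrestricted reports. He derives a threshold rule from dynamic single crossing and stochastic monotonicity, and implements it under further conditions, including a bound on discounted impulse responses. He leaves open when posted prices or an initial menu are enough. We address this question by comparing the optimal revenue with the revenue from mechanisms that use at most $k$ reports after the first period. As in his model, mechanisms are deterministic and transitions may depend on time. We take the horizon $T$ to be finite and the transitions to be smooth with full support.

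We first show that his hypotheses leave little room for communication to matter. They force the conditional mean of the next value to be affine in the current value. Affine means and the impulse bound then imply that a first-period price, or a single upfront fee, earns more than a fifth of the optimum.

We next show that this guarantee fails if either ingredient is removed. With the impulse bound alone, the worst-case ratio between the optimum and the best initial menu is of order $\log T$. A single additional report can produce a gain of this order. Yet for every fixed $k$, the worst-case loss from allowing only $k$ additional reports remains $(\log T)^{1-o(1)}$.

Without the impulse bound, no guarantee survives, even with affine means and dynamic single crossing. A mechanism can use at most $T-2$ interim reports. We construct processes for which $T-2$ reports yield nearly the full surplus and $T-3$ yield an arbitrarily small fraction of it. This holds even if the omitted date depends on the buyer's earlier messages. In the construction, the ranking of buyer types changes over time, and each pair of types can be separated cheaply at only one date.

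Earlier work identifies environments in which little communication is needed. Courty and Li (2000) and Board (2007) obtain optimal menus of refund or option contracts, and Kruse and Strack (2015) implement cutoff rules with transfers that depend only on the stopping date. Chawla *et al.* (2016) and Krasikov and Lamba (2026) give revenue guarantees for simple pricing in particular models of repeated consumption. Papadimitriou *et al.* (2016) separate adaptive from nonadaptive sales of two goods under ex post participation, and show that a seller without commitment may need several exchanges within one period. Here there is one good, commitment is complete, and the question is the number of periods in which the buyer must be heard.

Several of our tools are borrowed. We use the independent-shock representation of Eső and Szentes (2007) and Pavan *et al.* (2014). The logarithmic upper bound uses the price-scaling argument of Briest *et al.* (2015), in the form of Lemma 3.1 of Chawla *et al.* (2019). Types at widely separated scales appear in the lower bounds of Briest *et al.* (2015) and Hart and Nisan (2019), and discrimination by delivery date goes back to Stokey (1979). To our knowledge, the bounds below are the first worst-case bounds on the value of interim reports in this selling problem.

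Section 2 recalls the benchmark, Section 3 states the results, and Section 4 presents the examples behind the lower bounds. Section 5 concludes. Appendix A contains two approximation lemmas, Appendix B the proofs for Sections 2 and 3, and Appendix C the proofs for the examples.

## 2 The full-communication benchmark

There are $T\ge2$ periods and the discount factor is $\delta\in(0,1]$. The buyer privately observes his value $\theta_t\in\Theta=[\underline\theta,\overline\theta]$, where $0\le\underline\theta<\overline\theta\le\infty$. Values have finite means. The initial value has distribution $F_1$ and density $f_1$, and the transitions are $F_{t+1}(y\mid x)$. Monotonicity is always meant weakly.

We call the process *regular* if each $F_{t+1}$ is continuously differentiable, has a density $f_{t+1}$ that is positive on the interior of $\Theta$, and has a nonnegative impulse response
$$I_{t+1}(y\mid x)=-\frac{\partial F_{t+1}(y\mid x)/\partial x}{f_{t+1}(y\mid x)}.$$
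The *discounted impulse bound*, which is condition (21) of Yoon (2021), is
$$\delta I_{t+1}(y\mid x)\le1\quad\text{for all }t,x,y.\tag{1}$$

Let $r_1=(1-F_1(\theta_1))/f_1(\theta_1)$, $r_{t+1}=r_tI_{t+1}(\theta_{t+1}\mid\theta_t)$, and $\psi_t=\theta_t-r_t$. A mechanism with sale date $\tau$ earns at most $E[\delta^{\tau-1}\psi_\tau]$, and the relaxed problem maximizes this quantity. Here and below, a quantity evaluated at $\tau$ is zero if there is no sale.

Order the states $(x,r)\in\Theta\times[0,\infty)$ so that a higher state has a larger $x$ and a smaller $r$. Yoon's first two assumptions, imposed on all such states, are as follows.

**Assumption 1.** (Dynamic single crossing) The function $x-r-\delta E[\psi_{t+1}\mid\theta_t=x,r_t=r]$ is increasing in the state for every $t<T$.

**Assumption 2.** (Stochastic monotonicity) For every bounded increasing $g$, the function $E[g(\theta_{t+1},r_{t+1})\mid\theta_t=x,r_t=r]$ is increasing in the state.

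His Theorem 2 states that the relaxed solution is implementable under these assumptions, condition (1), and two further conditions. The latter hold, in particular, if every $r_t$ is decreasing in each of $\theta_1,\dots,\theta_t$.

Say that the process has *affine means* if $E[\theta_{t+1}\mid\theta_t=x]$ is affine in $x$ for every $t<T$.

**Lemma 1.** *A regular process satisfying Assumptions 1 and 2 and condition (1) has affine means.*

## 3 Optimal selling with limited communication

### 3.1. Mechanisms and interim reports

In period 1 the buyer observes $\theta_1$ and may decline the mechanism for a payoff of zero. If he accepts, he sends a message in each period from a nonempty set that may depend on his earlier messages. A message either triggers the sale and ends the mechanism, or is a *waiting message*. Each terminal history carries a total discounted payment.

A *best response* is a measurable strategy that maximizes the buyer's expected payoff and has an integrable payment. Ties are resolved in the seller's favor.

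An *interim report* occurs in a period $t\in\{2,\dots,T-1\}$ if the buyer has at least two waiting messages there. Let $R_k$ be the supremum of revenue over mechanisms with at most $k$ interim reports along every history. The first-period choice and the decision to buy are never counted. Reports may be arbitrarily rich, and their dates may depend on earlier messages.

Thus $R_0$ is the revenue from initial menus of contracts whose payments depend only on whether and when the buyer buys. These include posted price paths, forward contracts, and options with time-dependent strike prices. At the other extreme, $R^*=R_{T-2}$ is the unrestricted optimum. The full surplus is $W=\sup_\tau E[\delta^{\tau-1}\theta_\tau]$.

### 3.2. A constant bound

Define
$$\Pi=\sup_p\,p\Pr(\theta_1\ge p),\qquad K=\sup_\tau E[\delta^{\tau-1}\theta_\tau\mid\theta_1=\underline\theta].$$
The seller earns $\Pi$ by posting a price in period 1. She earns $K$ by charging that fee for the right to take the object at any date, since every type accepts. Hence $\max\{K,\Pi\}\le R_0$.

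**Theorem 1.** *If a regular process has affine means and satisfies (1), then*
$$R^*\le\tfrac43\,[K+(1+\ln4)\Pi]<5\max\{K,\Pi\}.$$
*In particular, this holds for every regular process satisfying Assumptions 1 and 2 and condition (1).*

No hazard-rate condition is needed, and the relaxed solution need not be implementable.

### 3.3. A tight logarithmic bound

**Theorem 2.** *Fix $\delta\in(0,1]$.*

*(i) Every regular process satisfying (1) has $R^*\le(4+\frac43\ln 4T)\,R_0$.*

*(ii) For all sufficiently large $T$, some regular process satisfying (1) has $R_1\ge\frac1{12}(\ln T)\,R_0$.*

*(iii) For each $k\ge1$ there is $c_k>0$ such that, for all sufficiently large $T$, some regular process satisfying (1) has*
$$R^*\ge c_k\,\frac{\ln T}{(\ln\ln T)^{k+3}}\,R_k.$$

Under (1), the buyer's discounted advantage over the lowest type can only shrink. This lets us bound the revenue of any mechanism through at most $T$ numbers, namely the least payments at which it delivers on each date. These numbers define the menus used in part (i).

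### 3.4. Every report can be indispensable

**Theorem 3.** *For every $T\ge3$, $\delta\in(0,1]$, and $\varepsilon>0$, there is a regular process with affine means that satisfies Assumption 1 and has*
$$R_{T-2}\ge(1-\varepsilon)W,\qquad R_{T-3}\le\varepsilon W.$$

Thus condition (1) cannot be replaced by dynamic single crossing in either upper bound, even for three periods.

## 4 Applications and examples

The first example shows that Yoon's hypotheses do not make initial menus exactly optimal. The other three supply the lower bounds.

**Example 1.** (A useful interim report) Let $T=3$ and $\delta=1$. Let $\theta_1,U,U'$ be independent and uniform on $[0,1]$, and set
$$\theta_2=1-(1-\theta_1)U,\qquad\theta_3=(\theta_2+U')/2.$$
As in Yoon's Examples 2 and 3, the supports move, and impulse responses are evaluated on them. We have $I_2=U$ and $I_3=1/2$, so
$$r_1=1-\theta_1,\qquad r_2=1-\theta_2,\qquad r_3=(1-\theta_2)/2.$$
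The conditional means have slope $1/2$, which gives Assumption 1. Coupling by common shocks gives Assumption 2. Condition (1) holds and the rents are decreasing, so $R^*$ equals the relaxed value.

Without an interim report, the third-period decision is a cutoff $p\in[0,1]$ that depends only on $\theta_1$. Take $\theta_1\le1/4$ and measure losses in virtual value against the relaxed solution. Selling in period 1 loses at least $1/2$. Otherwise consider $\theta_2=y\in(1/4,1/2)$, where the conditional density is at least one. Selling in period 2 loses at least $C(y)=E[\psi_3^+\mid y]>0$. Waiting loses
$$\ell(y,p)=E\bigl[\psi_3^+-\psi_3\mathbf 1\{\theta_3\ge p\}\mid y\bigr],$$
which is continuous and is positive unless $p=(1-y)/2$. By compactness, $\min_p\int_{1/4}^{1/2}\min\{C(y),\ell(y,p)\}\,dy>0$. Hence $R_0<R^*$.

The remaining examples are finite chains of discounted values. A *monotone chain* has finite state sets $E_t\subset[0,\infty)$, each containing $0$ and another point. It evolves by $Z_{t+1}=\varphi_{t+1}(Z_t)$, where the $\varphi_{t+1}:E_t\to E_{t+1}$ are random increasing maps that fix $0$ and are independent of each other and of $Z_1$. The chain is *contracting* if the maps are 1-Lipschitz, and is a *martingale* if $E\varphi_{t+1}(z)=z$ for all $z\in E_t$. Appendix A turns such chains into regular processes.

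Write $\widehat R_k$ for the analogue of $R_k$ when sale is allowed only in the last period.

**Example 2.** (Two successive risks) Let $Z_1=2^i$ with probability $2^{-i}$ for $i=1,\dots,n$, and $Z_1=0$ otherwise. Let $Z_2=2^n$ with probability $2^{-n}Z_1$, and $Z_2=0$ otherwise. If $Z_2>0$, let $Z_3$ be an independent copy of $Z_1$; otherwise let $Z_3=0$. The buyer first learns whether he needs the object, and then how much it is worth.

**Proposition 1.** *In Example 2, $\widehat R_1\ge n^22^{-n}$ and $\widehat R_0\le4n2^{-n}$.*

**Example 3.** (Changing ranks) Fix $N\ge2$ and $d\ge1$, and use the $n=N^d$ labels in $\{1,\dots,N\}^d$. The horizon is $D\in\{d+1,d+2\}$. In period $t$, label $i$ has rank $\rho_t(i)\in\{1,\dots,n\}$. The ranking is lexicographic in period 1, and also in period $d+2$ if there is one. In period $s+1$, for $1\le s\le d$, it is lexicographic with the order of the $s$-th digit reversed. Thus two labels that first differ in digit $s$ are ranked as in period 1 in every period except $s+1$.

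Fix an integer $L\ge8D$ and let $\epsilon=D/L$. The positive states are
$$v_t(i)=L^{n(t-1)+\rho_t(i)}.$$
Let $v_t^-(i)$ be the next lower state in period $t$, which is $v_t(i)/L$ or $0$. Set $\Pr(Z_1=v_1(i))=1/v_1(i)$ and
$$\Pr(Z_{t+1}=v_{t+1}(i)\mid Z_t=z)=\frac{v_t(i)-v_t^-(i)}{v_{t+1}(i)}\,\mathbf 1\{v_t(i)\le z\}.$$
In each case the probabilities sum to less than one, and the remaining mass is placed on $0$. Raising $z$ only moves mass from $0$ to positive states, so the quantile maps make this a monotone chain. The conditional mean telescopes to $z$. Hence the chain is a martingale and $W=n$.

**Proposition 2.** *Let $w(m)=\sum_{l\le m}\binom dl(N-1)^l$. In Example 3:*

*(a) $\widehat R_{D-2}\ge(1-3\epsilon)n$;*

*(b) $R_k\le w(k+1)+2\epsilon n$;*

*(c) if $D=d+2$, then $\widehat R_k\le w(k)+2\epsilon n$.*

Part (a) uses installment contracts. A high type who takes a low type's contract meets, at the date when their ranks are reversed, an installment at least as large as his value. If no decision is required at that date, he can imitate the low type almost for free.

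**Example 4.** (Expiring values) Take any monotone chain $Z$ with horizon $D\ge2$ and states in $\{0,1,\dots,V\}$, where $V\ge4$. Fix $T\ge D$, let $M=T-D+1$, and choose $H\ge4$. Put $b_c=2VH^{c-1}$.

Independently of $Z$, the buyer belongs to class $c\in\{1,\dots,M\}$ with probability $H^{-c}$. With the remaining probability his value is always zero. The values in class $c$ are
$$Y_t=V^{D-t}(b_c+H^cZ_t)\quad(t\le D),\qquad Y_t=\min\{Y_{t-1},b_{T-t+2}\}\quad(t>D).$$
Thus class $c$ has value $b_c+H^cZ_D$ from period $D$ through period $e_c=T+1-c$, and at most $b_c$ afterward. Higher classes expire sooner.

**Proposition 3.** *The chain $Y$ is monotone and contracting. For sufficiently large $H$ and every $k$,*
$$M\widehat R_k(Z)-1\le R_k(Y)\le M\widehat R_k(Z)+DV^D.$$

Any gap in the last-period selling problem can therefore be reproduced under the impulse bound, at the cost of a longer horizon.

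## 5 Discussion

The value of continuing communication depends on which of Yoon's hypotheses are kept. It is bounded by a constant factor under all of them, is logarithmic in the horizon in the worst case under the impulse bound alone, and is unbounded under dynamic single crossing alone.

We have not determined the best constants, and the upper and lower bounds for fixed $k\ge1$ differ by a power of $\log\log T$. The lower bounds use time-dependent transitions and widely dispersed values, so stationary processes may behave better. Our results do not cover a seller who randomizes allocations or reporting dates.

## Appendix A: Approximation lemmas

We use two normalizations throughout. Neither adds a report.

First, payments may be taken to be nonnegative. If their infimum is $-c<0$, then $c$ is finite because a best response has a finite payoff, and every type obtains at least $c$. Adding $c$ to all payments preserves the best response and raises revenue.

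Second, for a finite chain and a pure strategy, we may delete all unused terminal histories. This leaves a finite mechanism and only removes deviations.

The *regret* of a strategy is the amount by which its ex ante payoff falls short of the supremum.

**Lemma A1.** *Suppose that the process or the mechanism is finite, and that the mechanism has at most $k$ interim reports. If a possibly randomized strategy has expected payment $R$ and regret at most $\zeta$, then, for every $\beta\in(0,1)$,*
$$R\le R_k/(1-\beta)+\zeta/\beta.$$
*The same holds with $\widehat R_k$ if sale is possible only in the last period.*

Proof: We use the standard price-discount argument, usually attributed to Nisan (see Chawla *et al.*, 2007). Suppose first that the mechanism is finite. Multiply its payments by $1-\beta$ and take a best response. Let $v'$ and $R'$ be its expected value and its expected payment at the original prices, and let $v$ be the expected value under the given strategy. Then
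$$v'-(1-\beta)R'\ge v-(1-\beta)R,\qquad v-R\ge v'-R'-\zeta.$$
Adding gives $R\le R'+\zeta/\beta$, while $(1-\beta)R'\le R_k$.

If instead the process is finite, condition on the buyer's randomization, delete unused histories, apply the finite case, and average. *Q.E.D.*

**Lemma A2.** *For every monotone chain and every $\delta\in(0,1]$, there are regular processes on $[0,\infty)$ whose $W$ and $R_k$, for all $k$, converge to those of the chain. If the chain is contracting, they satisfy (1). If it is a martingale, they have affine means and satisfy Assumption 1.*

Proof: Extend each map $\varphi_t$ to $[0,\infty)$ by linear interpolation, continuing the last segment. For $\eta\in(0,1)$, let $\bar\varphi_t(x)$ be the average of $\varphi_t(x+\eta z)$ against a smooth density supported on $z\in[0,1]$. This map is smooth, nonnegative, and increasing, and its Lipschitz constant is no larger.

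Take independent $\chi_t\in\{0,1\}$ with mean $1-\eta$, and independent $G_t$ with density $z^2e^{-z}/2$ on $[0,\infty)$. Define
$$X_1=\chi_1Z_1+\eta G_1,\qquad X_{t+1}=\chi_{t+1}\bar\varphi_{t+1}(X_t)+\eta G_{t+1},\qquad\theta_t=\delta^{1-t}X_t.$$
If $g$ is the density of $\eta G_t$, the transitions of $X$ satisfy
$$f(y\mid x)=\eta g(y)+(1-\eta)E\,g(y-\bar\varphi(x)),\qquad-\frac{\partial F}{\partial x}=(1-\eta)E\bigl[\bar\varphi'(x)\,g(y-\bar\varphi(x))\bigr].$$
Hence $\theta$ is regular, and $\bar\varphi'\le1$ implies (1). In the martingale case, $\delta E[\theta_{t+1}\mid\theta_t=x]$ equals $(1-\eta)x$ plus a constant, and $\delta E[I_{t+1}\mid\theta_t=x]=1-\eta$. The function in Assumption 1 is then $\eta(x-r)$ minus a constant.

By induction on $t$, $\gamma=E\max_t|X_t-Z_t|$ tends to zero with $\eta$. Both processes are Markov in the filtration generated by $Z_1$ and all the shocks. For either process, a strategy that observes this filtration is therefore equivalent to a randomized strategy that observes only the process. The payoffs of such a strategy under $X$ and under $Z$ differ by at most $\gamma$. Consequently the surpluses differ by at most $\gamma$, and a best response for one process has regret at most $2\gamma$ for the other.

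Since $Z$ is finite and mechanisms for $Z$ may be taken finite, Lemma A1 applies in both directions. Taking $\beta=\sqrt\gamma$ proves the convergence. *Q.E.D.*

## Appendix B: Proofs for Sections 2 and 3

**Proof of Lemma 1:** Let $\mu(x)=E[\theta_{t+1}\mid\theta_t=x]$ and $j(x)=E[I_{t+1}\mid\theta_t=x]$. Since $\mu(x)=\underline\theta+\int_\Theta(1-F_{t+1}(y\mid x))\,dy$, we have $\mu(x')-\mu(x)=\int_x^{x'}j$.

By Assumption 1, $x-\delta\mu(x)-r+\delta rj(x)$ is increasing in $x$ for every $r\ge0$. Letting $r\to\infty$ shows that $j$ is increasing. Assumption 2, applied at $r=1$ to $g(y,r')=-\min\{r',1/\delta\}$, shows that $j$ is decreasing. Thus $j$ is constant and $\mu$ is affine. *Q.E.D.*

**A revenue inequality.** Both upper bounds start from the following estimate. Assume regularity and (1), and let $Q_{t+1}(x,u)$ be the $u$-quantile of $F_{t+1}(\cdot\mid x)$. By (1), $F_{t+1}(z+s/\delta\mid x+s)$ is increasing in $s$. Hence, for $x\le x'$,
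$$0\le Q_{t+1}(x',u)-Q_{t+1}(x,u)\le(x'-x)/\delta.$$

Use common uniform shocks to generate the discounted value $X_t$ starting from $\theta_1=x$ and the discounted value $B_t$ starting from $\underline\theta$. With $\Delta_t=X_t-B_t$ and $y=x-\underline\theta$, we obtain
$$y=\Delta_1\ge\Delta_2\ge\dots\ge\Delta_T\ge0.$$
We may assume $y>0$, as this holds almost surely. Write $E_x$ for expectation given $\theta_1=x$, and $m_t(x)=E_x\Delta_t$.

Fix a mechanism with nonnegative payments and a best response with sale date $\tau$. Let $R(x)$ be the expected payment of type $x$. Let $P_t$ be the infimum of payments over histories with sale in period $t$. Below, $t$ ranges over the dates at which sale is possible; if there are none, revenue is zero. Define
$$u_\alpha(x)=\max_t\,(m_t(x)-\alpha P_t)^+.$$

The buyer can decline or send any fixed message sequence, so almost every type obtains at least $u_1(x)$. Since $E_xB_\tau\le K$,
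$$R(x)\le K+E_x\Delta_\tau-u_1(x).$$
Also $R(x)\ge E_xP_\tau\ge E_x[P_\tau\Delta_\tau]/y$. Subtracting one quarter of this inequality gives
$$\tfrac34R(x)\le K+E_x\Bigl[\Delta_\tau\Bigl(1-\frac{P_\tau}{4y}\Bigr)\Bigr]-u_1(x).\tag{B1}$$
We will also use $\Pr(\theta_1-\underline\theta\ge z)\le\Pi/z$ for $z>0$.

**Proof of Theorem 1:** With affine means, the conditional expectation of $\Delta_{t+1}$ is $\gamma_{t+1}\Delta_t$ for a constant $\gamma_{t+1}\in[0,1]$. Let $\kappa_1=1$ and $\kappa_t=\gamma_2\cdots\gamma_t$, so that $m_t(x)=\kappa_ty$.

The process $\Delta_t/\kappa_t$ is a nonnegative martingale while $\kappa_t>0$, and $\Delta_t=0$ afterward. Hence the weights $E_x[\Delta_t\mathbf 1\{\tau=t\}]/(\kappa_ty)$, over dates with $\kappa_t>0$, sum to at most one. The expectation in (B1) is therefore at most $\max_t\kappa_t(y-P_t/4)^+$.

As a function of $y\ge0$, $u_1=\max_t(\kappa_ty-P_t)^+$ is convex, piecewise linear, and zero at zero. Its final slope is $\bar\kappa=\max_t\kappa_t\le1$. For $0<\kappa\le\bar\kappa$, let $p(\kappa)$ be the first point at which its right derivative is at least $\kappa$. Then
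$$u_1=\int_0^{\bar\kappa}(y-p(\kappa))^+\,d\kappa.$$
For $\kappa_t>0$, evaluating $u_1\ge\kappa_ty-P_t$ at $y=p(\kappa_t)$ gives $P_t\ge\int_0^{\kappa_t}p(\kappa)\,d\kappa$. Hence $\kappa_tP_t\ge\int_0^{\kappa_t}\kappa p(\kappa)\,d\kappa$, and
$$\kappa_t(y-P_t/4)^+\le\int_0^{\bar\kappa}(y-\kappa p(\kappa)/4)^+\,d\kappa.$$

Now let $y=\theta_1-\underline\theta$ be random. For every $p\ge0$,
$$E[(y-\kappa p/4)^+-(y-p)^+]=\int_{\kappa p/4}^p\Pr(y>z)\,dz\le\Pi\ln(4/\kappa).$$
Taking expectations in (B1), we conclude that
$$\tfrac34ER(\theta_1)\le K+\Pi\int_0^1\ln(4/\kappa)\,d\kappa=K+(1+\ln4)\Pi.$$
Finally, $\frac43(2+\ln4)<5$. The last assertion follows from Lemma 1. *Q.E.D.*

**Proof of Theorem 2:** (i) Let $a=1/(4T)$, and let $s$ be the first date with $P_s\le4y$. If there is no such date, the expectation in (B1) is nonpositive. Otherwise, since $\Delta_t$ is decreasing, it is at most $m_s(x)\le u_a(x)+aP_s$. In both cases,
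$$\tfrac34R(x)\le K+u_a(x)-u_1(x)+a\sum_tP_t\mathbf 1\{y\ge P_t/4\}.$$
The last term has expectation at most $4aT\Pi=\Pi$.

Consider the initial menu that offers delivery at date $t$ for the price $\alpha P_t$. Let $\pi(\alpha)\le R_0$ be its revenue and $\tilde u_\alpha(x)$ the payoff of type $x$. Since $0\le EB_t\le K$, we have $u_\alpha\le\tilde u_\alpha\le u_\alpha+K$. The function $\tilde u_\alpha(x)$ is piecewise linear in $\alpha$, and $-\alpha\,\partial\tilde u_\alpha(x)/\partial\alpha$ is the payment of type $x$ wherever the derivative exists. Therefore
$$E[u_a-u_1]\le K+\int_a^1\pi(\alpha)\frac{d\alpha}\alpha\le K+R_0\ln4T.$$
It follows that $\frac34R^*\le2K+\Pi+R_0\ln4T\le(3+\ln4T)R_0$.

(ii) Apply Proposition 3 to Example 2 with $D=3$, $n=\lfloor\frac14\log_2(T-2)\rfloor$, and $V=2^n$. Then $M\ge2^{4n}$, so Proposition 1 gives
$$R_1\ge Mn^22^{-n}-1,\qquad R_0\le M(4n+3)2^{-n}.$$
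The ratio of these bounds is asymptotic to $(\ln T)/(16\ln2)$, and $16\ln2<12$. Lemma A2 gives the required regular process.

(iii) Use Example 3 with $N=2$, $n=2^d$, $D=d+2$, and $L=8nD$. Its states are integers no larger than $V=L^{nD}$. By Proposition 2, $\widehat R_{D-2}\ge n/2$ and $\widehat R_k\le(d+1)^k+1$.

Let $d$ be the largest integer for which $M=T-D+1\ge DV^D$. Since $\ln(DV^D)$ is of order $2^dd^3$, so is $\ln T$. Thus $d=O(\ln\ln T)$ and $n$ is of order $(\ln T)/d^3$. Proposition 3 gives a contracting chain with
$$R^*\ge Mn/2-1,\qquad R_k\le M\bigl((d+1)^k+2\bigr).$$
The ratio of these bounds is of order $(\ln T)/d^{k+3}$. Apply Lemma A2. *Q.E.D.*

**Proof of Theorem 3:** Use Example 3 with $D=T$ and $d=T-1$. Since $w(d-1)=N^d-(N-1)^d\le dn/N$ and $W=n$, Proposition 2 gives
$$R_{T-2}\ge(1-3T/L)W,\qquad R_{T-3}\le(d/N+2T/L)W.$$
Choose $N$ and $L$ so that $d/N+3T/L<\varepsilon$. The chain is a martingale, so Lemma A2 completes the proof. *Q.E.D.*

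## Appendix C: Proofs for the examples

**Proof of Proposition 1:** In period 2, offer delivery in period 3 for the price $n=E[Z_3\mid Z_2>0]$. The buyer accepts when $Z_2>0$, which has probability $n2^{-n}$. This gives the first bound.

For the second, take a finite mechanism with nonnegative payments, last-period sale, and no interim report. Each contract amounts to a fee $a\ge0$, its least payment, and an additional strike price $p\in[0,\infty]$. Since $p\Pr(Z_3\ge p\mid Z_2>0)\le2$, strike payments total at most $2n2^{-n}$ in expectation.

Type $2^i$ obtains $2^{i-n}C-a$ from a contract, where $C=E[(Z_3-p)^+\mid Z_2>0]\le n$. Let $(a_i,C_i)$ be his choice, with $(0,0)$ for declining, and set $a_0=C_0=0$. Incentive compatibility and participation imply that $C_i$ is increasing and that $a_i-a_{i-1}\le2^{i-n}(C_i-C_{i-1})$. Type $0$ pays nothing. Expected fees are thus
$$\sum_i(a_i-a_{i-1})\Pr(Z_1\ge2^i)\le2^{1-n}\sum_i(C_i-C_{i-1})\le2n2^{-n}.$$
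Adding fees and strike payments gives the second bound. *Q.E.D.*

**Proof of Proposition 2:** Call the buyer with $Z_1=v_1(i)$ type $i$. His path is *straight through $t$* if $Z_s=v_s(i)$ for all $s\le t$. Let $p_t(i)$ be the conditional probability of this event. The transition formula gives
$$1-\epsilon\le\frac{p_t(i)v_t(i)}{v_1(i)}=\prod_{s<t}\Bigl(1-\frac{v_s^-(i)}{v_s(i)}\Bigr)\le1.\tag{C1}$$
Since $Z$ is a martingale, the expected value obtained under any strategy is $E[Z_D\mathbf 1\{\text{sale}\}]$. For type $i$ this is at most $v_1(i)$. By (C1), obtaining the object on the path that is straight through $D$ is worth at least $(1-\epsilon)v_1(i)$, and all other paths together are worth at most $\epsilon v_1(i)$.

(a) Contract $i$ charges $(1-3\epsilon)v_1(i)$ in period 1 and an installment $v_t(i)/L$ in each period $t=2,\dots,D$. The buyer may quit instead of paying an installment. He receives the object in period $D$ if he pays them all.

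Suppose type $j$ takes contract $j$ and continues while his path is straight. By (C1), his expected installments are at most $\epsilon v_1(j)$, so his payoff is at least $\epsilon v_1(j)$.

A contract $i$ with $\rho_1(i)>\rho_1(j)$ has a fee above $v_1(j)$. If $\rho_1(i)<\rho_1(j)$, there is a period $t\ge2$ with $v_t(j)\le v_t(i)/L$. When his path is straight through $t$, the installment then due is at least his conditional expected value. His payoff from contract $i$ is therefore at most $\epsilon v_1(j)$ minus a positive fee.

Hence every type $j$ chooses contract $j$, and the fees alone yield $(1-3\epsilon)n$.

(b) and (c) Fix a finite mechanism with nonnegative payments and at most $k$ interim reports, together with a best response. Let $\pi_i\le v_1(i)$ be the expected payment of type $i$, and define
$$A=\{i:\pi_i>2\epsilon v_1(i)\}.$$
Revenue is at most $|A|+2\epsilon n$. Each $i\in A$ buys on his straight path, say in period $\tau_i$, since otherwise his expected value would be below his payment. Let $S_i$ consist of $\tau_i$ and the dates of the interim reports on that history.

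*Claim.* If $i,j\in A$ and $\rho_1(j)>\rho_1(i)$, then $\rho_t(j)<\rho_t(i)$ for some $t\in S_i$.

Suppose not. For $t\le\tau_i$, let $h_t$ be type $i$'s messages through period $t$ on his straight path. Let $a_t$ be the least payment among terminal histories extending $h_t$, and let $a_0=0$. The sequence $a_t$ is increasing, and
$$\sum_{t\le\tau_i}p_t(i)(a_t-a_{t-1})\le\pi_i\le v_1(i).\tag{C2}$$

Let type $j$ send these messages as long as his own path is straight. If it ceases to be straight in period $t$, he completes $h_{t-1}$ for the total payment $a_{t-1}$.

We make one modification. Suppose there is a first period $s\in\{2,\dots,\tau_i\}\setminus S_i$ with $a_s>a_{s-1}$. In that period type $i$ sends the only available waiting message. The cheapest completion of $h_{s-1}$ must therefore be an immediate sale, and type $j$ takes that sale instead.

Under this strategy, type $j$ obtains the object on his straight path, and his expected payment is at most
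$$\sum_{t\in S_i\cup\{1\}}p_t(j)(a_t-a_{t-1}).$$
For each $t$ in this sum, $v_t(j)\ge Lv_t(i)$. Hence (C1) gives
$$p_t(j)\le\frac{v_1(j)}{Lv_t(i)}\le\frac{v_1(j)\,p_t(i)}{L(1-\epsilon)v_1(i)}\le\epsilon\,\frac{v_1(j)}{v_1(i)}\,p_t(i).$$
By (C2), he pays at most $\epsilon v_1(j)$ in expectation. His optimal payoff is thus at least $(1-2\epsilon)v_1(j)$, so $\pi_j\le2\epsilon v_1(j)$. This contradicts $j\in A$ and proves the claim.

It remains to count $A$. For $i\in A$ and $1\le s\le d$, consider the members of $A$ that agree with $i$ before position $s$. Let $\nu_s(i)\in\{0,\dots,N-1\}$ be the number of distinct digits greater than $i_s$ that they have in position $s$. Given $A$, the vector $\nu(i)$ determines $i$, one digit at a time.

If $\nu_s(i)>0$, some $j\in A$ first differs from $i$ in position $s$ and has a larger digit there. This $j$ ranks below $i$ only in period $s+1$, so the claim gives $s+1\in S_i$. Hence $\nu(i)$ has at most $k+1$ nonzero entries, and $|A|\le w(k+1)$. This proves (b).

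If sale is possible only in period $D=d+2$, then $\tau_i$ is not of the form $s+1$. There are then at most $k$ nonzero entries, which proves (c). *Q.E.D.*

**Proof of Proposition 3:** Disregard the factors $V^{D-t}$ for the moment. Up to period $D$, the transition map sends $b_c+H^cz$ to $b_c+H^c\varphi(z)$ and fixes $0$. It is increasing. Its slope is one between $0$ and $b_1$, and at most $V$ within a class. The gap between classes $c$ and $c+1$ has length at least $VH^c/2$, and the images of its endpoints differ by at most $b_{c+1}=2VH^c$. The slope there is at most $4\le V$.

Restoring the factors makes all these maps 1-Lipschitz, as are the truncations after period $D$. Thus $Y$ is monotone and contracting. In particular, $Y_t$ is decreasing along every path.

*Lower bound.* We may assume $\widehat R_k(Z)>0$. Take a finite mechanism for $Z$ with nonnegative payments, last-period sale, at most $k$ interim reports, and revenue $\pi>0$ close to $\widehat R_k(Z)$. At each period-$D$ history, keep only a cheapest waiting message, if there is one. Every sale history costs at least $\pi$, since the buyer could always follow it.

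Offer $M$ copies of this mechanism in period 1. In copy $c$, multiply payments by $H^c$ and postpone the last decision to period $e_c$. No interim report is added.

Let class $c$ play the original best response in copy $c$, and let the zero type decline. The expected payment is $M\pi$. Class $c$ has a nonnegative payoff and gains at most $b_c$ by deviating within its own copy. A lower copy delivers after $e_c$ and so gives it at most $b_c$. In a higher copy a sale costs at least $H^{c+1}\pi$, which exceeds its value for large $H$.

The regret is therefore at most $\sum_cH^{-c}b_c=2VM/H$. Lemma A1 gives $\liminf_{H\to\infty}R_k(Y)\ge M\pi$, which suffices.

*Upper bound.* Fix a mechanism for $Y$ with nonnegative payments and at most $k$ interim reports, together with a best response. Conditional on the initial value, the positive path probabilities are bounded below independently of $H$. By participation, every history used by class $c$ therefore costs at most $CH^c$, where $C$ depends only on $Z$ and $V$.

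Call a class *exceptional* if, for some $t<D$, it is the lowest class that buys in period $t$ with positive probability. There are at most $D-1$ exceptional classes. Since values decrease, each contributes at most $V^D(1+2/H)$ to revenue.

Next consider a nonexceptional class $c$ that sometimes buys before period $D$, and let $t$ be its earliest purchase date. A lower class also buys at $t$, so class $c$ can secure $Y_t$ for at most $CH^{c-1}$. Its actual purchase is never worth more than $Y_t$. Its expected payment is thus at most $CH^{c-1}$, and it contributes at most $C/H$.

Finally, consider a class $c$ that never buys before period $D$. Keep the histories it uses, merge the messages from period $D$ onward into one, and divide payments by $H^c$. Count the merged message as a sale if delivery occurs by $e_c$. This is a mechanism for $Z$ with last-period sale and at most $k$ interim reports.

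For any strategy in this mechanism, the class's original payoff is $H^c$ times its payoff under $Z$, plus a term in $[0,b_c]$. The strategy it actually uses therefore has regret at most $2V/H$ under $Z$. By Lemma A1 with $\beta=H^{-1/2}$, the class contributes at most $\widehat R_k(Z)+o(1)$ as $H\to\infty$, uniformly over mechanisms.

Summing over classes gives $R_k(Y)\le M\widehat R_k(Z)+(D-1)V^D+o(1)$. Only finitely many values of $k$ give distinct problems, so one large $H$ serves for all. *Q.E.D.*
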